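# Budgeted Bandit Problems with Renewed Budgets and Continuous Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted bandits whose budgets are renewed. In each of $N$ periods, an agent pulls arms from a set of $K$ until one of $m$ budgets of size $B\ge1$ is exceeded or $H$ pulls have been made. Rewards and costs lie in $[0,1]$ and have arbitrary unknown distributions, continuous ones included. The agent competes with the exact optimal policy, whose expected reward per period is at most a known $R\ge1$. We show that the minimax regret is

$$\sqrt{KN\Big(R+\min\{m,K\}\frac{R^2}{B}\Big)}$$

up to logarithmic factors, provided that $N$ exceeds a polynomial in $K$ and $H$, and $H$ is at least of order $\min\{m,K\}(B+R)\log(2RN)$. The upper bound is attained by dynamic programming on the empirical distributions with a count-based bonus, which takes polynomial time when $m=1$. The lower bound already holds for discrete costs. In this regime, therefore, continuous costs are no harder than discrete ones up to logarithmic factors. The number of budgets, which affects a single run only logarithmically, now enters through a square root.

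**Keywords:** Budgeted Multi-armed Bandit, Continuous Costs, Stochastic Knapsack, Minimax Regret

## 1. Introduction

In a budgeted bandit problem, each pull of an arm returns a random reward and a random cost, and play ends when the budget is spent. Ding et al. (2013) analyzed discrete costs by induction on the remaining budget. Xia et al. (2015) pointed out that payments in sponsored search and running times in the cloud are better modeled as continuous, and obtained logarithmic regret in that case. They left two directions open that concern us here: several simultaneous constraints, and distribution-free bounds.

Regret in this literature is defined against $R^*$, the expected reward of the best policy that knows the distributions. The analyses usually replace $R^*$ by a linear relaxation, such as $B+1$ times the best reward-to-cost ratio. This replacement is how Xia et al. handle continuous costs, since the relaxation depends only on means.

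In this paper, we consider budgets that are renewed, as when an advertiser has daily limits or a cloud user has limits for each job. The gap to the relaxation then recurs in every period and can no longer be ignored. For example, take $B=1$ and two arms with (reward, cost) equal to $(0.5,0.4)$ and $(1,1)$. Under the stopping rule of Xia et al., the arm with the better ratio earns $1.5$ per period and the other arm earns $2$. For sublinear regret the agent must learn the optimal policy itself, which depends on the whole cost distributions.

Continuity is now a real obstacle. The optimal value is a function of the remaining budgets that need not be continuous, and rounding the costs to any fixed precision can change it by a constant factor. It is monotone, but in two or more dimensions the class of monotone functions has no distribution-free uniform convergence.

We overcome this with a structural property of the optimal value. For each $k$, we approximate it from above, with relative error about $1/k$, by a function whose translates have entropy about $mk$. The approximation also satisfies the Bellman inequality, so its error has small variance along every good trajectory. Entropy and variance balance at every scale, and chaining over $k$ removes all dependence on the precision of the costs.

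Write $\kappa=\min\{m,K\}$, and suppose that $1\le B,R\le H$ and $R^*\le R$. Our contributions are the following.

1. Given $R$ and $N$, our algorithm has regret $\tilde O\big(\sqrt{KN(R+\kappa R^2/B)}+K(K+H)^2H^2R^2\big)$ for all distributions of rewards and costs in $[0,1]$ (Theorem 9).
2. Every algorithm has worst-case regret $\Omega\big(\sqrt{KN(R+\kappa R^2/B)}\big)$ once $N\gtrsim\kappa KB^3$ and $H\gtrsim\kappa(B+R)\log(2RN)$ (Theorem 12).

Section 2 reviews related work. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 lists open questions.

## 2. Related Work

Earlier work falls into two groups.

The first group considers a single run with a large budget. Logarithmic regret is known for fixed costs (Tran-Thanh et al., 2012), discrete costs (Ding et al., 2013) and continuous costs (Xia et al., 2015). It is also known for several constraints under further conditions (Flajolet and Jaillet, 2015; Li et al., 2021; Sankararaman and Slivkins, 2021). Badanidiyuru et al. (2013) found the distribution-free rate $\tilde\Theta(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$, in which $m$ appears only in logarithms. Applying these bounds period by period gives a guarantee linear in $N$.

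The second group learns a stochastic control problem by solving it repeatedly. Tabular reinforcement learning (Azar et al., 2017) applies to costs on a grid of mesh $\delta$, with about $H(B/\delta)^m$ states. Wan et al. (2024) treat known dynamics driven by unknown finitely supported noise, with regret that grows with an effective dimension of the noise.

The closest works are those of Agarwal et al. (2024) and Hu and Ghuge (2026) on semi-bandit learning of monotone problems, including the stochastic knapsack of Dean et al. (2008). Agarwal et al. obtain a leading term $\tilde O(Kf_{\max}\sqrt{kN})$ for $K$ scalar variables with support size $k$ and an objective bounded by $f_{\max}$. They extend it to continuous variables under threshold policies. Hu and Ghuge sharpen these guarantees and include the one-budget knapsack with continuous sizes. Our work differs in two ways: (1) costs are vectors with arbitrary joint distributions; (2) we determine the joint dependence on $K$, $m$, $B$ and $R$.

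We borrow several ideas. Treating a few large items exactly and the rest coarsely is standard in knapsack approximation (Frieze and Clarke, 1984; Bhalgat et al., 2011). Creating slack by random thinning comes from randomized rounding (Raghavan and Thompson, 1987). We also use chaining (Dudley, 1967) and a bonus inversely proportional to the count, as in Liu et al. (2020). Our treatment of data-dependent value functions follows the stability arguments of Bousquet et al. (2020) and Klochkov and Zhivotovskiy (2021). The lower bound uses two knapsack constraints to enforce an equation, as in Magazine and Chern (1984), and a second-moment computation familiar from spiked matrix models (Perry et al., 2018).

## 3. Budgeted Multi-armed Bandits with Renewed Budgets

### 3.1. Problem Formulation

There are $K\ge2$ arms and $m\ge1$ resources. A pull of arm $i$ reveals an independent draw $(r,c)$ from an unknown distribution $P_i$ on $[0,1]\times[0,1]^m$. The reward $r$ and the coordinates $c^1,\dots,c^m$ of the cost may be dependent. We write $P_i[g]$ for the expectation of $g(r,c)$ under $P_i$.

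A *state* $s=(h,b)$ consists of the number $h$ of pulls left and the vector $b$ of budgets left. It is *live* if $h\ge1$ and $b\ge0$. At a live state the agent pulls an arm, collects $r$, and moves to
$$s-c:=(h-1,b-c).$$
Each of the $N$ periods starts at $s_1=(H,B\mathbf 1)$, where $1\le B\le H$, and ends at the first state that is not live. As in Xia et al. (2015), the last pull is paid its reward. Unequal budgets can be reduced to the smallest one by rescaling costs.

The optimal value is $V(s)=0$ if $s$ is not live, and otherwise
$$V(s)=\max_i P_i[r+V(s-c)].$$
It is nondecreasing in $h$ and $b$. With $R^*=V(s_1)$, we define
$$\mathrm{Regret}=NR^*-\mathbb E[\text{total reward in the }N\text{ periods}].$$
The agent knows $N$ and a number $R\in[1,H]$ with $R^*\le R$.

### 3.2. Algorithm

Set
$$\kappa=\min\{m,K\},\qquad \sigma^2=R+\frac{\kappa R^2}{B},\qquad \ell=\lceil5\log(mKHN)\rceil,$$
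$$\beta=C_0\Big(\ell^2\sigma\sqrt{N/K}+\ell^5(K+H)^2H^2R^2\Big),\tag{1}$$
where $C_0$ is a sufficiently large universal constant. In each period, Algorithm 1 solves the empirical problem after raising the reward of every arm by a bonus that depends only on its count.

**Algorithm 1** The Budget-DP Algorithm (Input: $R$, $N$)

At the start of each period, let $n_i$ be the number of past pulls of arm $i$, and $\hat P_i$ the empirical distribution of their outcomes.

1. If $n_i<H$ for some $i$, pull one such arm throughout the period.
2. Otherwise set $u_i=\min\{\beta/n_i,4R\}$. Let $\hat V(s)=0$ if $s$ is not live, and for live $s$ let
$$D_i(s)=u_i+\hat P_i[r+\hat V(s-c)],\qquad \hat V(s)=\max_iD_i(s).$$
At each state $s$ of the period, pull an arm with $D_i(s)\ge\hat V(s)-1/(NH)$.

### 3.3. Regret Analysis

We use the following notation.

- $\mu_i^r=P_i[r]$, and $\Delta(s,i)=V(s)-P_i[r+V(s-c)]\ge0$ for live $s$.
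- For a one-period policy $\pi$, $\Sigma_\pi[f]$ is the expectation of $\sum_tf(s_t,a_t)$ over one period played by $\pi$ with fresh outcomes. Here $s_t$ and $a_t$ are the state and the arm at the $t$-th pull.
- $\rho(\pi)=R^*-\Sigma_\pi[\mu^r]$ is the regret of that period. By telescoping, $\rho(\pi)=\Sigma_\pi[\Delta]$.
- For a function $F$ on states, $v_F(s,i)$ is the variance of $F(s-c)$ under $P_i$.
- $C$ is a universal constant that may change from line to line. Before Theorem 9 it never depends on $C_0$.

The analysis has five steps.

**($\mathcal S1$) Reduction to finite supports.** We show that, at an additive cost of $3$ in the regret, we may assume that every $P_i$ has at most $M=(2KHN)^{12}$ atoms and that $R^*\le2R$.

Let $Q_i$ be the empirical distribution of $M$ independent draws from $P_i$. A run on the random instance $Q$ can be coupled with a run on $P$ so that they agree until some draw is selected twice. This happens with probability at most $(NH)^2/M$. The expected total rewards therefore differ by at most $(NH)^3/M\le1$.

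By the Bellman equations,
$$|R^*(Q)-R^*(P)|\le H\max_{s,i}\big|(Q_i-P_i)[r+V(s-c)]\big|,$$
where $s$ ranges over the live states reachable under $Q$. Each such state is specified by a tuple of fewer than $H$ of the draws, and there are at most $(KM+1)^H$ tuples. Condition on the draws in one tuple and apply Hoeffding's inequality to the others. The deviation is at most $H(H/M+\sqrt{x/M})$ except with probability $2e^{-2x}$.

Take $x=H\log(KM+1)+\log(KNH)$. A union bound gives $|R^*(Q)-R^*(P)|\le1/N$ except with probability $1/(NH)$. This proves the claim.

From now on we make these two assumptions. Note that $\log M\le5\ell$. Let $\mathcal X$ be the set of reachable live states, so that $\log|\mathcal X|\le CH\ell$.

**($\mathcal S2$) Structure of the optimal value.** We first show that slightly exceeding the budgets is worth little.

For an integer $k$, the *$k$-tolerant game* from $(h,b)$ is the following variant of a period. After costs $c_1,\dots,c_t$ with $0\le t<h$, play continues as long as
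$$\sum_{u\le t}c_u^j\le b^j+\theta^j\quad\text{for every resource }j.$$
Here $\theta^j$ is the $k$-th largest of $c_1^j,\dots,c_t^j$, or $0$ if $t<k$. Let $V^{(k)}$ be the optimal value of this game. For $k\ge H$ we have $V^{(k)}=V$ at all states with $h\le H$.

**Lemma 1** *(a) If $k\ge2\ell$, then $V(s)\ge(1-\ell/k)V^{(k)}(s)$ for all $s=(h,b)$ with $h\le H$.*

*(b) If $B\ge2\ell$, then $V(s_1)\ge(1-\ell/B)\,V(H,(B+1)\mathbf 1)$.*

**Proof** Simulate an optimal policy of the more generous game. Skip each requested pull independently with probability $p$, and give the policy a simulated outcome in its place. The skips are independent of the simulated trajectory. Fix that trajectory and one of its pulls. The reward of this pull is collected if the pull is not skipped and the earlier real costs fit in the budgets.

(a) We may assume $k<H$. Take $p=\log(mk)/k$. Resource $j$ fits if there were fewer than $k$ earlier pulls, or if one of its $k$ largest earlier costs was skipped. So the reward is missed with probability at most $p+me^{-pk}\le\ell/k$.

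(b) Take $p=(2+2\log(mB))/B$. Resource $j$ can fail to fit only if its simulated cost exceeds $B$ and the skipped part $S$ is below $1$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, this has probability at most $e\,\mathbb Ee^{-S}\le e^{1-pB/2}=1/(mB)$. So the reward is missed with probability at most $p+1/B\le\ell/B$. ■

The next lemma is the main structural step.

**Lemma 2** *For every integer $k\ge2\ell$ there is a function $V_k$ on states such that $W_k=V_k-V$ has the following properties.*

*(a) At all reachable states, $0\le W_k\le4\ell R/k$, and $W_k=0$ if $k\ge H$. Moreover $W_k(s_1)\le4\ell R/B$.*

*(b) $P_i[W_k(s-c)]\le W_k(s)+\Delta(s,i)$ for all $s\in\mathcal X$ and all $i$.*

*(c) As $s$ ranges over $\mathcal X$, the functions $c\mapsto V_k(s-c)$ have at most $e^{Cmk\ell}$ distinct restrictions to the support of $P_i$.*

**Proof** Let $\mathcal A_j$ consist of $0$ and all possible values of $c^j$, over all arms. Define the grid
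$$\mathcal G_j=\Big\{a_1+\dots+a_k+\frac{za}{H}:\ a,a_1,\dots,a_k\in\mathcal A_j,\ z\in\{0,1,\dots,H^2\}\Big\}.$$
Then $\log|\mathcal G_j|\le Ck\ell$. For a nonnegative vector $x$, let $\lfloor x\rfloor$ round each coordinate down to its grid. Define
$$\varphi(\emptyset)=0,\qquad \varphi(c_1,\dots,c_t)=\big\lfloor c_1+\varphi(c_2,\dots,c_t)\big\rfloor .$$
Let $V_k(h,b)$ be the optimal value when play continues as long as $t<h$ and $\varphi(c_1,\dots,c_t)\le b$.

(a) We claim that for $t\le H$,
$$\sum_{u\le t}c_u^j-\theta^j\le\varphi(c_1,\dots,c_t)^j\le\sum_{u\le t}c_u^j.\tag{2}$$
The upper bound is clear. If $\theta^j=0$, every suffix sum lies in $\mathcal G_j$ and no rounding occurs. Otherwise keep the $k$ largest costs, and round each of the others down to a multiple of $\theta^j/H$. This loses at most $\theta^j$ in total. Every suffix sum of the modified sequence lies in $\mathcal G_j$. By backward induction, $\varphi^j$ of each original suffix is at least the corresponding modified sum. This proves (2).

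Hence $V\le V_k\le V^{(k)}$, and Lemma 1(a) gives $W_k\le(2\ell/k)V\le4\ell R/k$. If $B<2\ell$, this also gives the bound at $s_1$. If $B\ge2\ell$, use $V^{(k)}(s_1)\le V(H,(B+1)\mathbf 1)$ and Lemma 1(b).

(b) If $\varphi(c_2,\dots,c_t)\le b-c_1$, then $\varphi(c_1,\dots,c_t)\le b$. So from a live state $s$ one may pull arm $i$ and then follow an optimal policy of the rounded game from $s-c_1$. This gives $V_k(s)\ge P_i[r+V_k(s-c)]$. Now subtract $V(s)=P_i[r+V(s-c)]+\Delta(s,i)$.

(c) The value $V_k(h-1,b-c)$ depends only on $h$ and on which points $g\in\mathcal G_j$ satisfy $g+c^j\le b^j$. The number of restrictions is therefore at most $H\prod_j(M|\mathcal G_j|+1)$. ■

Drift inequalities such as Lemma 2(b) yield variance bounds.

**Lemma 3** *Suppose that $0\le F\le y$ at all reachable states, and that $P_i[F(s-c)]\le F(s)+\delta(s,i)$ on $\mathcal X$, where $\delta\ge0$. Then for every policy $\pi$ and every $x>0$,*
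$$\Sigma_\pi[v_F]\le2y\big(F(s_1)+\Sigma_\pi[\delta]\big),\qquad \mathbb P_\pi\big(\max_tF(s_t)\ge x\big)\le\frac{F(s_1)+\Sigma_\pi[\delta]}{x}.$$
*The maximum includes the terminal state.*

**Proof** The function $\psi(z)=2yz-z^2$ is nonnegative, increasing and $2y$-Lipschitz on $[0,y]$. Therefore
$$P_i[\psi(F(s-c))]=\psi\big(P_i[F(s-c)]\big)-v_F(s,i)\le\psi(F(s))+2y\delta(s,i)-v_F(s,i).$$
Summing over the period gives the first bound. For the second, stop at the first state with $F\ge x$ and apply Markov's inequality. ■

**Lemma 4** *Let $\omega(\pi)=\ell R/B+\rho(\pi)$. For every policy $\pi$ and every $k\ge2\ell$,*
$$\Sigma_\pi[v_V]\le C\ell R\,\omega(\pi),\qquad k\,\Sigma_\pi[v_{W_k}]\le C\ell R\,\omega(\pi).$$

**Proof** The second bound follows from Lemmas 2 and 3.

For the first, write $s_t=(h,b)$ and $d_t=V(h-1,b)-V(s_{t+1})\ge0$. Then $v_V(s_t,a_t)$ is at most the conditional mean of $d_t^2$. Also
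$$\sum_td_t\le\sum_t\big(V(s_t)-V(s_{t+1})\big)\le2R.$$
Hence $\Sigma_\pi[v_V]\le2R\,\mathbb E\max_td_t\le4R^2$, which suffices if $B<2\ell$.

If $B\ge2\ell$, let $F(h,b)=V(h,b+\mathbf 1)-V(h,b)$. The Bellman inequality at $(h,b+\mathbf 1)$ shows that Lemma 3 applies with $\delta=\Delta$. Lemma 1(b) gives $F(s_1)\le4\ell R/B$. Since costs are at most $1$, we have $d_t\le F(s_{t+1})$. Thus $\mathbb P(\max_td_t\ge x)\le4\omega(\pi)/x$. Integrating over $R/B\le x\le2R$ gives
$$\mathbb E\max_td_t\le R/B+4\omega(\pi)\log(2B)\le C\ell\,\omega(\pi).\qquad■$$

**($\mathcal S3$) Estimation error for the true value function.** Draw in advance a stream of $NH$ outcomes for each arm, to be revealed in order by its pulls. Let $\hat P_{i,n}$ be the empirical distribution of the first $n$ outcomes of arm $i$, and let
$$\xi_n(s,i)=(\hat P_{i,n}-P_i)[r+V(s-c)],\qquad \gamma=\frac{\ell^5\sigma^2}{\beta}+\frac1N .$$

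**Lemma 5** *With probability at least $1-1/(NH)$ over the streams, there is a function $\Gamma\ge0$ such that, for all $s\in\mathcal X$, all $i$, all $n\le NH$ and all policies $\pi$,*
$$|\xi_n(s,i)|\le\Gamma(s,i)+\frac{\beta}{4n},\qquad \Sigma_\pi[\Gamma]\le C\gamma+\frac{\rho(\pi)}4 .$$

**Proof** Let $g$ be a fixed function whose range has length at most $y$. By Bernstein's inequality and the AM–GM inequality, with probability at least $1-2e^{-x}$,
$$|(\hat P_{i,n}-P_i)[g]|\le\frac{4\ell x}{\beta}\mathrm{Var}_{P_i}(g)+\frac{\beta}{8\ell n}+\frac{xy}{n}.\tag{3}$$
For the reward we use (3) with $x=C\ell$ and $\mathrm{Var}_{P_i}(r)\le\mu_i^r$. For $V$ there are two cases.

*Case $m\le K$.* Let $k_j=2^{j+1}\ell$, and let $J\ge0$ be minimal with $k_J\ge H$. Then $J+2\le\ell$, and at reachable states
$$V=V_{k_0}+\sum_{j<J}(V_{k_{j+1}}-V_{k_j}).$$
By Lemma 2(c), we can make (3) hold simultaneously for all $s,i,n$ with these parameters:

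- for $V_{k_0}(s-c)$, take $x=Cm\ell^2$ and $y=4R$;
- for the $j$-th difference, take $x=Cmk_j\ell$ and $y=8\ell R/k_j$.

In each case $xy\le CK\ell^2R\le\beta/(8\ell)$. There are at most $\ell$ pieces including the reward, so the terms in $1/n$ add up to at most $\beta/(4n)$.

Write $V_{k_0}=V+W_{k_0}$ and $V_{k_{j+1}}-V_{k_j}=W_{k_{j+1}}-W_{k_j}$. The variance terms then add up to at most
$$\Gamma=\frac{C\ell^2}{\beta}\Big(\mu^r+m\ell\,v_V+m\sum_{j\le J}k_j\,v_{W_{k_j}}\Big).$$
By Lemma 4,
$$\Sigma_\pi[\Gamma]\le\frac{C\ell^2}{\beta}\big(R+m\ell^2R\,\omega(\pi)\big)\le\frac{C\ell^5\sigma^2}{\beta}+\frac{C\ell^4KR}{\beta}\rho(\pi).$$
By (1), the last coefficient is at most $1/4$.

*Case $m>K$.* Call $s$ *bad* if (3) fails for $g=V(s-c)$, $y=2R$ and $x=CK\ell$, for some $i$ and $n$. A fixed state is bad with probability at most $2KNHe^{-x}$.

Generate a fresh period from independent lists of $H$ outcomes per arm. Given these lists, the state of any policy is determined by how often it has pulled each arm. So at most $(H+1)^K$ states can occur. Let $q$ be the conditional probability, given the streams, that one of them is bad. Then $\mathbb Eq\le2KNH(H+1)^Ke^{-x}$. By Markov's inequality, $q\le1/(2RHN)$ except with probability $1/(2NH)$.

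Every policy meets a bad state with probability at most $q$. Lemma 4 now shows that
$$\Gamma=\frac{C\ell^2}{\beta}(\mu^r+Kv_V)+2R\cdot\mathbf 1\{s\text{ is bad}\}$$
has both properties. ■

**($\mathcal S4$) Estimation error for the data-dependent part.** The algorithm plans with $\hat V$, which depends on the samples. We control $\hat V-V$ with the following special case of Theorem 4 of Bousquet et al. (2020).

*Let $X_1,\dots,X_n$ be independent, and let $\phi_1,\dots,\phi_n$ be functions of them. Suppose that each $\phi_l$ has conditional mean zero given $X_l$, and also given all variables except $X_l$. Suppose that changing any one variable other than $X_l$ changes $\phi_l$ by at most $\eta$. Then $\|\sum_l\phi_l\|_p\le12\sqrt2\,pn\eta\lceil\log_2n\rceil$ for all $p\ge2$.*

**Lemma 6** *Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P$ with at most $M$ atoms, and let $\hat P$ be its empirical distribution. Let $g_X$ be a function on the atoms with $|g_X|\le y$. Suppose that changing one sample changes $g_X$ by at most $y/n$ in supremum norm. For $x\ge2$, with probability at least $1-(2M+3)e^{-x}$,*
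$$|(\hat P-P)[g_X]|\le C\sqrt{\frac{x\,\mathrm{Var}_P(g_X)}{n}}+\frac{Cxy\log(2n)}{n}.$$

**Proof** Let $\bar g=\mathbb E_Xg_X$ pointwise, and let $f_X=g_X-\bar g$. Let $X^{(l)}$ be $X$ with $X_l$ replaced by an independent copy $X_l'$, and set
$$\phi_l=\mathbb E_{X_l'}\big[f_{X^{(l)}}(X_l)-P[f_{X^{(l)}}]\big].$$
Since $X^{(l)}$ is independent of $X_l$ and $f$ is centered pointwise, both conditional means vanish. We may take $\eta=2y/n$. Also
$$\Big|n(\hat P-P)[f_X]-\sum_l\phi_l\Big|\le2y.$$
The quoted bound with $p=x$ and Markov's inequality give $|(\hat P-P)[f_X]|\le Cxy\log(2n)/n$ except with probability $e^{-x}$.

Bernstein's inequality handles the fixed function $\bar g$. McDiarmid's inequality at each atom gives $\|f_X\|_\infty\le y\sqrt{x/n}$ except with probability $2Me^{-x}$. On that event, $\mathrm{Var}_P(\bar g)^{1/2}\le\mathrm{Var}_P(g_X)^{1/2}+y\sqrt{x/n}$. Combining the three bounds proves the lemma. ■

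For a count vector $(n_1,\dots,n_K)$, define $\hat V$ from the corresponding prefixes of the streams. Put
$$Z=\hat V-V,\qquad Z^-=\min\{Z,0\},\qquad \xi(s,i)=\xi_{n_i}(s,i).$$

**Lemma 7** *There is $\Lambda\le C(K+H)\ell$ such that the following holds with probability at least $1-1/(NH)$. For all count vectors in $\{1,\dots,NH\}^K$, all $s\in\mathcal X$, all $i$ and both $F\in\{Z,Z^-\}$,*
$$|\xi(s,i)|\le3R\sqrt{\frac{\Lambda}{n_i}},\qquad \big|(\hat P_i-P_i)[F(s-c)]\big|\le\frac{C\Lambda}{\beta}v_F(s,i)+\frac{\beta}{4n_i}.$$

**Proof** The first bound is Hoeffding's inequality.

For the second, fix the counts and the streams of the other arms. We have $0\le r+\hat V(s-c)\le5HR$. By induction on $h$, changing one sample of arm $i$ changes $\hat V$ by at most $5H^2R/n_i$. So Lemma 6 applies with $y=7H^2R$ and $x=\Lambda$. The AM–GM inequality and $C\Lambda\ell H^2R\le\beta/8$ give the stated form.

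The union bound involves at most $e^{C(K+H)\ell}$ events, which fixes $\Lambda$. ■

**($\mathcal S5$) Regret of one period, and summation.**

**Lemma 8** *Suppose the events of Lemmas 5 and 7 hold. Let $\pi$ be the policy of a period that uses line 2 of Algorithm 1, and let $U=\Sigma_\pi[w]$ with $w(s,i)=\beta/n_i$. Then $\rho(\pi)\le C\gamma+3U$.*

**Proof** For live $s$, the definitions give
$$Z(s)\ge D_i(s)-V(s)=u_i-\Delta(s,i)+\xi(s,i)+\hat P_i[Z(s-c)].\tag{4}$$
For the arm chosen by $\pi$, the inequality is tight up to $1/(NH)$. Let $\pi^*$ be a policy that always chooses an arm with $\Delta=0$.

*A crude lower bound on $Z$.* If $u_i=4R$, then $u_i+\xi\ge R$ because $|\xi|\le3R$. Otherwise Lemma 7 gives
$$u_i+\xi\ge\beta/n_i-3R\sqrt{\Lambda/n_i}\ge-3R^2\Lambda/\beta.$$
Induction in (4) with $i=\pi^*(s)$ shows that $Z\ge-z$ at all reachable states, where $z=3HR^2\Lambda/\beta\le1$.

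*A sharp lower bound at $s_1$.* For $i=\pi^*(s)$, we claim that
$$Z^-(s)\ge P_i[Z^-(s-c)]-\Gamma(s,i)-C\Lambda z^2/\beta .$$
The right side is nonpositive, so it suffices to prove this with $Z(s)$ on the left. If $u_i=4R$, then (4) gives $Z(s)\ge R-z\ge0$. Otherwise replace $Z$ by $Z^-$ on the right of (4). Then apply Lemmas 5 and 7 with $v_{Z^-}\le z^2$; the bonus absorbs both terms $\beta/(4n_i)$.

Sum the claim along $\pi^*$. Since $\rho(\pi^*)=0$, and $H\Lambda z^2\le1$ by (1), we obtain
$$Z(s_1)\ge-C\gamma.\tag{5}$$

*An upper bound along $\pi$.* Let $\zeta(s,i)=(\hat P_i-P_i)[Z(s-c)]$, $E_1=\Sigma_\pi[|\xi|]$ and $E_2=\Sigma_\pi[|\zeta|]$. Summing (4) along $\pi$ gives
$$Z(s_1)+\rho(\pi)\le U+E_1+E_2+1/N.\tag{6}$$
Lemma 5 gives $E_1\le C\gamma+\rho(\pi)/4+U/4$.

By (4), Lemma 3 applies to $Z+z\in[0,6HR]$ with $\delta=\Delta+|\xi|+|\zeta|$. Together with (6), it yields
$$\Sigma_\pi[v_Z]\le12HR\,(z+U+2E_1+2E_2+1/N).$$
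Lemma 7 therefore gives
$$E_2\le U/4+\eta\,(z+U+2E_1+2E_2+1/N),\qquad \eta=C\Lambda HR/\beta.$$
By (1), $\eta\le1/8$ and $\eta z\le R/\beta\le\gamma$. Hence $E_2\le U/2+E_1/3+2\gamma$. Substituting into (6) and using (5) gives $\rho(\pi)\le C\gamma+2U+\rho(\pi)/3$. ■

It remains to sum over periods. At most $KH$ periods use line 1, and each has regret at most $2R$. The failure events of Lemmas 5 and 7 contribute at most $4R$.

In the other periods, $U$ is the conditional expectation of $\sum_t\beta/n_{a_t}$ given the past. If the $l$-th pull of arm $i$ occurs in such a period, then $l\le n_i+H\le2n_i$. So the expected sum of all the $U$ is at most $2\beta K\sum_{l\le NH}1/l\le2\beta K\ell$. Including ($\mathcal S1$),
$$\mathrm{Regret}\le2RKH+4R+3+CN\gamma+6\beta K\ell .$$
Substituting (1) proves the following theorem.

**Theorem 9** *Let $K\ge2$, $m,N\ge1$ and $1\le B,R\le H$. For arbitrary distributions $P_1,\dots,P_K$ on $[0,1]^{m+1}$ with $R^*\le R$, the regret of Budget-DP is at most*
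$$C\ell^3\sqrt{KN\Big(R+\min\{m,K\}\frac{R^2}{B}\Big)}+C\ell^6K(K+H)^2H^2R^2,$$
*where $\ell=\lceil5\log(mKHN)\rceil$ and $C$ is a universal constant.*

We add three remarks.

- For one run with budget $NB$ and optimal reward $NR$, the rate of Badanidiyuru et al. (2013) is $\sqrt{KNR}+R\sqrt{KN/B}$. For fixed $m$, our leading term is the same up to logarithms, although the agent must now learn the exact optimal policy.
- Suppose there is no deadline but, as in Xia et al. (2015), each arm has expected cost at least $\lambda$ on some resource. By Wald's identity, the expected remaining length of a period is always at most $R=m(B+1)/\lambda$. Imposing a deadline $H=O(R\log(RN))$ then changes $R^*$ by at most $1/N$, so the theorem covers that model too.
- For $m=1$ the algorithm needs only polynomially many arithmetic operations. Round $\hat V(h,\cdot)$ down to multiples of $1/(NH^2)$ at each level, in the spirit of Halman et al. (2009). This gives monotone step functions with $O(NH^3R)$ steps, and the total error is within the tolerance of line 2. We do not claim an efficient implementation for $m\ge2$.

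## 4. A Matching Lower Bound

Throughout this section, $B,R\ge1$ and
$$N\ge C_1\kappa KB^3,\qquad H\ge C_1\kappa(B+R)\log(2RN),\tag{7}$$
where $C_1$ is a large universal constant. The letter $c$ now denotes positive universal constants. We may assume that $B$ is an integer: otherwise build the instances for $\lceil B\rceil$ and multiply all costs by $B/\lceil B\rceil$.

### 4.1. Reductions

We use a standard argument of Auer et al. (2002).

**Lemma 10** *Let $p\le1/2$, $pn\ge K$ and $\epsilon=\frac16\sqrt{K/(pn)}$. Consider $K$ Bernoulli arms of mean $p$, except for one special arm of mean $p(1+\epsilon)$. For every algorithm, there is a choice of the special arm such that at least $n/4$ of the first $n$ pulls go to other arms in expectation.*

**Proof** When all means equal $p$, some arm receives at most $n/K$ pulls in expectation. Make it special. The KL divergence between the two runs is at most $4p\epsilon^2n/K=1/9$. By Pinsker's inequality, this arm now receives at most $n/2+n/4$ pulls in expectation. ■

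**($\mathcal S1$) The reward term.** Take zero costs and the Bernoulli rewards of Lemma 10, with $p=R/(2H)$ and $n=NH$. Then $R^*\le R$, and the regret is at least $p\epsilon n/4\ge c\sqrt{KNR}$.

**($\mathcal S2$) Normalizing the cost term.** It remains to force regret $cR\sqrt{\kappa KN/B}$. It suffices to find a *base family* of instances without a deadline such that:

1. rewards are deterministic and the same in all instances, and $R^*\le8B$;
2. for $\delta\le1/2$, an optimal stationary policy ends the period within $C\kappa B\log(1/\delta)$ pulls with probability at least $1-\delta$;
3. every algorithm has regret at least $c\sqrt{\kappa KBN}$ on some instance.

Given such a family, multiply the rewards by $\min\{1,R/(8B)\}$. Let each pull incur its base cost with probability $\alpha=\min\{1,8B/R\}$ and zero cost otherwise. Finally, impose the deadline $H$.

An algorithm for the new instance can be simulated on the base instance by forwarding each pull with probability $\alpha$. If the simulated deadline arrives, finish the base period arbitrarily. By Wald's identity, the expected new reward is at most $R/(8B)$ times the expected base reward. In particular, the new optimum is at most $R$.

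Conversely, the optimal base policy would earn exactly $R/(8B)$ times its base value if there were no deadline. Take $\delta=c/(RN)$ with $c$ small. By property 2, (7) and a Chernoff bound, the deadline interrupts this policy with probability at most $2\delta$, at a loss of at most $R$. So the new regret is at least $R/(8B)$ times the base regret, minus $2\delta RN$. This gives the required bound.

**($\mathcal S3$) A base family for $\kappa<32$.** Use one resource and reward $1$ for every arm. Let one minus the cost follow Lemma 10 with $p=1/2$ and $n=NB$. The special arm has mean cost $\mu=(1-\epsilon)/2$.

Every period costs exactly $B+1$, so at least $NB$ pulls are made. Wald's identity gives $R^*=(B+1)/\mu\le8B$. It also shows that the regret equals $\epsilon/(2\mu)$ times the expected number of pulls of other arms. This is at least $c\sqrt{KBN}$. Property 2 follows from a Chernoff bound.

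### 4.2. Construction for Many Resources

Now let $\kappa\ge32$, and put
$$d=\lfloor\kappa/4\rfloor,\qquad K'=\lfloor K/8\rfloor,\qquad T=2B+1,\qquad q=\frac1{11(B+1)}.$$

The idea is as follows. A good policy must exhaust one resource in each of $d$ pairs, and must then make a test pull while a reward of about $B$ is still at stake. With probability of order $1/B$, the test asks for two of these resources. Choosing which resources to spare is a $d$-dimensional learning problem, and it receives only about $N/B$ samples.

**Arms.** The *main* arms have reward $1$. They are a *filler*, *tests* $(g,\tau)\in\{1,\dots,K'\}\times\{0,1\}$, and *payoff arms* $(v,w)\in\{0,1\}^2$. We call $g$ the *group* of a test. The *address* arms $A_j$, for $j\in\{\pm1,\dots,\pm d\}$, have reward $1/d$. This makes $5+2K'+2d\le K$ arms, and any others are copies of the filler.

**Balance resources.** Each filler pull draws a fair bit $x$, and each test pull draws a fair bit $y$. Consider the following equations on a collection of $T$ main pulls, where each sum runs over the pulls for which the summand is defined:
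$$\#\text{fillers}=B,\qquad \#\text{tests}=1,\qquad \sum x=\sum\tau+2\sum w,\qquad \sum v=B\sum y.\tag{8}$$
Each equation can be written as $\sum z=0$ over the $T$ pulls, where $z$ is determined by the pull and $|z|\le2B$. For example, the first uses $z=\mathbf 1\{\text{filler}\}-B/T$.

Give each equation two resources, on which a main pull costs $B/T+z/(6BT)$ and $B/T-z/(6BT)$. These costs lie in $[0,1]$ and reveal the bits. On these eight resources:

- any $T-1$ main pulls fit, since $B/T\ge1/3$;
- $T$ main pulls fit if and only if (8) holds;
- $T+1$ main pulls never fit.

**Address resources.** There are $d$ *pair* resources, and $2d$ *signed* resources indexed by $\pm1,\dots,\pm d$. In total we use $3d+8\le m$ resources. Costs not listed are zero.

- Arm $A_j$ costs $1$ on pair resource $|j|$ and $1/(2B)$ on signed resource $-j$.
- A filler costs $1-1/(2B)$ on every signed resource.
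- A test, independently of its bit, costs $1$ on every signed resource with probability $2q$. With probability $q$ it instead draws a *challenge* $(j,j')$ and costs $1/2$ on each signed resource in $\{j,j'\}$.

**Instances.** In the *null instance*, all challenges are uniform on $\{\pm1,\dots,\pm d\}^2$. For $\theta\in\{\pm1\}^d$, put $\theta_{-j}=-\theta_j$. In *instance $(g,\theta)$*, the challenges of group $g$ have density $1+\epsilon\theta_j\theta_{j'}$ relative to uniform, and the others remain uniform. We choose $\epsilon\in(0,1]$ below.

Every period has at most $dB+T+1$ pulls and reward at most $3B+2$. So properties 1 and 2 hold.

### 4.3. Regret Analysis

Call a period *proper* if it contains a test pull, and the first one is preceded by exactly $B$ fillers and no payoff pull. At that moment, call a signed resource *untouched* if no address pull has used it. Define $a\in\{-1,0,1\}^d$ by
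$$a_j=\mathbf 1\{j\text{ is untouched}\}-\mathbf 1\{-j\text{ is untouched}\}.$$
On instance $(g,\theta)$, let $\chi=\langle a,\theta\rangle^2/d^2$ if the period is proper and its first test is in group $g$. Otherwise let $\chi=0$.

**Lemma 11** *On instance $(g,\theta)$, the expected regret of a period is at least $\frac{\epsilon}{44}(1-\mathbb E\chi)$. On the null instance, it is at least one quarter of the probability that the period has three or more test pulls.*

**Proof** Call every pull of a period except the last *safe*. There are at most $T$ safe main pulls, and at most $B$ safe address pulls for each pair. Let $L\ge0$ be $B+T$ minus the reward of the safe pulls. The reward of the period is at most $B+T+1-L$, with equality if the last pull is a main pull.

*A good policy.* Pull each $A_j$ with $\theta_j=1$ exactly $B$ times, and then pull $B$ fillers. Next pull the test $(g,\tau)$, where $\tau$ is the parity of $\sum x$. Then make $B$ payoff pulls that satisfy (8), and one more main pull.

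The test ends the period with probability
$$2q+q\Big(1-\frac{1+\epsilon}{4}\Big)=\frac{q(11-\epsilon)}4.$$
In that case $L=B+1$, and otherwise $L=0$. So this policy has $\mathbb EL=\frac14-\frac\epsilon{44}$. The regret of any policy is therefore at least $\mathbb EL-\frac14+\frac\epsilon{44}$. The same holds on the null instance with $\epsilon=0$.

Now take any policy. Condition on the history up to the choice of the first test, or on the whole period if there is no test.

*Improper periods.* We have $L\ge1$ unless there are $T$ safe main pulls, which must then satisfy (8). There are three cases.

- If there is no test, or more than $B$ fillers precede it, then (8) is impossible.
- If fewer than $B$ fillers precede it, then the bit of the $B$-th filler must give $\sum x$ the parity $\tau$.
- If a payoff pull precedes it, then the test's bit $y$ must equal the label $v$ of that pull.

In the last two cases the bit has not yet been drawn, so it is correct with probability at most $1/2$. Hence the conditional mean of $L$ is at least $1/2$.

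*Proper periods.* An untouched signed resource has exactly $1/2$ left, and the others have less. Let $f$ be the fraction of pairs with no address pull so far. At most $(1+f)d$ signed resources are untouched, so a challenge fits with probability at most
$$\frac{(1+f)^2+\epsilon\chi}{4}\le\frac{1+3f+\epsilon\chi}{4}.$$
Thus the first test ends the period with probability at least $q(11-3f-\epsilon\chi)/4$. In that case $L\ge B+1+fB$. This event contributes at least
$$\frac q4(11-3f-\epsilon\chi)(B+1+fB)\ge\frac q4\Big[(11-\epsilon\chi)(B+1)+f(7B-3B-3)\Big]\ge\frac14-\frac{\epsilon\chi}{44}$$
to the conditional mean of $L$. This proves the first claim.

For the second claim, consider a proper period with three or more tests. Its first two tests are safe, so (8) fails and $L\ge1$. This event is disjoint from the one just counted. Improper periods have conditional regret at least $1/4$, and the claim follows. ■

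We now prove property 3 in three steps.

**($\mathcal S1$) Some group is rarely observed.** If the regret on the null instance is at least $N/(T+1)$, then property 3 follows from (7). Otherwise Lemma 11 bounds the expected number of test pulls on that instance by
$$2N+4(T+1)\cdot\frac{N}{T+1}=6N.$$
So some group $g$ draws at most $6qN/K'$ challenges in expectation. Put
$$n=\lceil60qN/K'\rceil,\qquad \epsilon=\sqrt{\frac{d}{100n}}.$$
By (7), $d\le n\le CN/(KB)$. Hence $c\sqrt{\kappa KB/N}\le\epsilon\le1$.

Let $\mathcal E$ be the event that group $g$ draws at most $n$ challenges. On the null instance it has probability at least $0.9$.

**($\mathcal S2$) The planted instance is not detected.** Draw the challenges of group $g$ in advance. Let $\Omega$ consist of the first $n$ of them, together with all randomness other than that group's challenges. Then $\Omega$ determines $\mathcal E$, and on $\mathcal E$ it determines the whole run. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of $\Omega$ on the null instance and on $(g,\theta)$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_\theta$ over uniform $\theta$.

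For fixed $a\in[-1,1]^d$, the variable $\langle a,\theta\rangle/\sqrt d$ is $1$-sub-Gaussian. Therefore
$$\mathbb E_\theta\exp\big(t\langle a,\theta\rangle^2/d\big)\le(1-2t)^{-1/2}\qquad(0\le t<1/2).\tag{9}$$
With independent uniform $\theta,\theta'$ and $t=n\epsilon^2/d=0.01$, this gives
$$\mathbb E_0\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2=\mathbb E_{\theta,\theta'}\Big(1+\frac{\epsilon^2\langle\theta,\theta'\rangle^2}{d^2}\Big)^n\le0.98^{-1/2}.$$
The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is thus below $0.06$. Hence $\bar{\mathbb P}(\mathcal E^c)\le0.16$.

**($\mathcal S3$) The vector $\theta$ is not learned.** Fix a period. Let $a(\Omega)$ be its vector $a$ if $\mathcal E$ holds and the period is proper, and $0$ otherwise. We have $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le n\epsilon^2=d/100$.

Apply the Donsker–Varadhan inequality to the joint law of $(\theta,\Omega)$, relative to the product of the uniform law and $\mathbb P_0$. By (9) with $t=1/4$,
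$$\mathbb E\frac{\langle a(\Omega),\theta\rangle^2}{4d}\le\frac d{100}+\frac{\log2}2 .$$
Since $d\ge8$, averaging over $\theta$ gives
$$\mathbb E\chi\le0.16+0.04+\frac{2\log2}{d}<\frac12.$$
This holds for every period. By Lemma 11, some instance $(g,\theta)$ has regret at least $\epsilon N/88\ge c\sqrt{\kappa KBN}$, which is property 3.

Together with Section 4.1, this proves the lower bound.

**Theorem 12** *Let $K\ge2$, $m\ge1$ and $B,R\ge1$, and assume (7). For every algorithm there is an instance with finitely supported distributions and $R^*\le R$ on which*
$$\mathrm{Regret}\ge c\sqrt{KN\Big(R+\min\{m,K\}\frac{R^2}{B}\Big)}.$$

When $N\ge K(K+H)^4H^4R^3$, we have $K(K+H)^2H^2R^2\le\sqrt{KNR}$. The two theorems therefore match.

**Corollary 13** *Let $K\ge2$, $m\ge1$ and $B,R\ge1$. Assume (7) and $N\ge K(K+H)^4H^4R^3$. The minimax regret over all instances with $R^*\le R$ lies between $c\sigma\sqrt{KN}$ and $C\ell^6\sigma\sqrt{KN}$, where $\sigma^2=R+\min\{m,K\}R^2/B$.*

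For integer $B$, all costs in the hard instances are multiples of $1/(6B(2B+1)^2)$. So in the regime of the corollary, arbitrary continuous costs are no harder than costs with $O(\log B)$ bits, up to logarithmic factors.

## 5. Conclusions and Future Work

We have determined, up to logarithmic factors, the minimax regret against the exact optimal policy for budgeted bandits with renewed budgets, when the periods are numerous and the deadline is not too short. In that regime the precision of the costs does not affect the rate. Compared with a single run on the pooled budget, the cost term grows by the factor $\sqrt{\min\{m,K\}}$.

Three questions remain open. First, the additive term in Theorem 9 is large, and we do not know whether the leading term alone bounds the regret for every $N$. Second, for $m\ge2$ it would be useful to find efficient algorithms that compete with $(1-\epsilon)R^*$, and the grids of Lemma 2 are a natural starting point. Third, Lemma 1 uses the additivity of rewards. For other objectives, such as the probability of reaching a reward target, continuous costs may be strictly harder than discrete ones.
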